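\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\CONV}{CONV}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal and Instance-Optimal Convex Hulls\\ under Concentrated Geo-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a convex hull can be released under concentrated geo-privacy (CGP) and geo-privacy (GP), up to factors that depend only on the dimension. For $n$ points of diameter $\omega$ in the plane, Liang and Yi \cite{LY23} obtained error $\tilde O(\omega^{1/3}+1)$ under CGP. We show that the optimal error is $\Theta(\min\{\omega^{1/5},\sqrt n\}+1)$, and attain it in expected polynomial time. In $d$ dimensions, the optimal exponent of $\omega$ is $\frac{d-1}{d+3}$ under CGP and $\frac{d-1}{d+1}$ under GP. We then go beyond the worst case. In every fixed dimension, we give one mechanism whose error in the neighborhood of \emph{every} convex hull is within a constant factor of the best possible there. This error is characterized by the local metric entropy of the hull. For a polygon with $k$ vertices it is $O(\sqrt{k\log\log\omega})$ under CGP. The proof rests on an extension of the Linial--Saks central element theorem from posets to directed acyclic graphs.
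\end{abstract}

\section{Introduction}

Geo-privacy protects data in a metric space $(U,\dist)$ by making two inputs hard to tell apart whenever they are close. We work with its two standard forms.

\begin{definition}[GP \cite{ABCP13,CABP13} and CGP \cite{LY23}]
A mechanism $M:U\to V$ is \emph{$\varepsilon$-GP} if $\Pr[M(x)\in S]\le e^{\varepsilon\dist(x,x')}\Pr[M(x')\in S]$ for all $x,x'$ and all measurable $S$. It is \emph{$\rho$-CGP} if the R\'enyi divergences of its output distributions satisfy
\[D_\alpha(M(x)\|M(x'))\le\alpha\rho\dist(x,x')^2\qquad\text{for all }x,x'\text{ and all }\alpha>1.\]
\end{definition}

In the \emph{convex hull problem} of \cite{LY23}, the input is a tuple $x=(x_1,\dots,x_n)$ of points in $\R^d$, such as the places that one person has visited. The metric is $\dist_\infty(x,x')=\max_i\|x_i-x_i'\|$, and the task is to release an approximation of the hull $\CONV(x)$. We define the \emph{error} as the Hausdorff distance $\dist_H$ between the released convex set and $\CONV(x)$. A bound on it implies the two-sided Minkowski containment used in \cite{LY23}.

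\subsection{From the Diameter to the Shape}

Let $\omega=\omega(x)$ be the diameter of $x$. The convex hull theorem of Liang and Yi gives, for $d=2$, a $\rho$-CGP mechanism whose error is
\[O\Big(\big(\omega+\sqrt{\log(1/\beta)/\rho}\big)^{1/3}\rho^{-1/3}\log^{2/3}(n/\beta)\Big)\]
with probability $1-\beta$. They also treat GP and outline an extension to higher dimensions. We know of no later improvement, and of no lower bound that grows with $\omega$.

Two questions remain. The first is the correct dependence on $\omega$. The second is whether $\omega$ is the right parameter at all. A large disc can be dented independently in many places, and a mechanism has to pay to locate the dents. A large square has far fewer convex perturbations, so it ought to be much easier to release.

\subsection{Convex Hulls under GP and CGP}

We answer both questions. Throughout, $d\ge2$ is fixed, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $d$.

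\begin{enumerate}
\item \emph{The worst case} (Theorems \ref{th:upper} and \ref{th:lower}). For failure probability $\beta\le1/4$, the optimal error on $n$-tuples of diameter at most $\omega$ is
\begin{align*}
&\Theta\Big(\min\big\{\omega^{\frac{d-1}{d+3}}\rho^{-\frac2{d+3}},\ \sqrt{n/\rho}\big\}+\sqrt{\log(1/\beta)/\rho}\Big)&&\text{under $\rho$-CGP},\\
&\Theta\Big(\min\big\{\omega^{\frac{d-1}{d+1}}\varepsilon^{-\frac2{d+1}},\ n/\varepsilon\big\}+\log(1/\beta)/\varepsilon\Big)&&\text{under $\varepsilon$-GP}.
\end{align*}
The mechanism runs in expected polynomial time and is told neither $\omega$ nor $\beta$.

\item \emph{Every hull} (Theorems \ref{th:instance} and \ref{th:instlower}). Let $H(K,r)$ be the local metric entropy, at scale $r$, of the space of convex sets around $K$. Let $\gamma(K)$ be the scale at which $H(K,r)$ crosses $\rho r^2$ (for GP, $\varepsilon r$). One mechanism has error $O(\gamma(K))$ on all inputs whose hull is within $\gamma(K)$ of $K$, for all $K$ at once. Every mechanism, even one designed for $K$, has error $\Omega(\gamma(K))$ on one of these inputs. We make no efficiency claim for this second mechanism.

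\item \emph{Polygons} (Corollary \ref{cor:polygon}). For a polygon with $k$ vertices, $\rho=1$ and large $\omega$, we have $\gamma(K)=O(\sqrt{k\log\log\omega})$. The double logarithm is necessary already near a line segment.
\end{enumerate}

The table compares the dependence on $\omega$. Here $\tilde O$ hides logarithmic factors in $n$, which our bounds do not have.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc|cc}
&CGP, $d=2$&CGP, any $d$&GP, $d=2$&GP, any $d$\\\hline
\cite{LY23}&$\tilde O(\omega^{1/3})$&$\tilde O(\omega^{(d-1)/(d+1)})$&$\tilde O(\omega^{1/2})$&$\tilde O(\omega^{(d-1)/d})$\\
This paper&$\Theta(\omega^{1/5})$&$\Theta(\omega^{(d-1)/(d+3)})$&$\Theta(\omega^{1/3})$&$\Theta(\omega^{(d-1)/(d+1)})$
\end{tabular}
\end{center}

Most of the work goes into (2). Suppose that a convex set $K$ is known to within $r$. We show that $O(H(K,\Omega(r)))$ adaptive distance queries reduce this uncertainty by a constant factor. The queries search a directed acyclic graph whose independent sets correspond to well-separated convex sets near $K$. The same family of sets therefore pays for the search and witnesses the lower bound.

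\subsection{Related Work}

Subsequent work on geo-privacy includes smooth sensitivity \cite{LY24} and the release of functions under the $L^2$ metric \cite{LSY26}. Hale \cite{Hale17} had earlier considered privacy for sets under the Hausdorff metric. In central differential privacy, one can find a point in the hull \cite{KSS20} or approximate Tukey regions \cite{GS21}, but neither task controls the distance to $\CONV(x)$.

Packing arguments are a standard source of privacy lower bounds \cite{HT10,BS16}, and \cite{BSV24} relates the worst-case accuracy of pure metric privacy to metric entropy. Our notion of instance optimality is a local minimax one; see \cite{AD20} for such notions in differential privacy. Balancing local entropy against information is due to Le Cam and Birg\'e, and \cite{Ney23} develops it for convex parameter sets. Without privacy, shape-dependent bounds are known for estimating planar convex sets \cite{CGW18} and for actively learning convex bodies \cite{HJR21}. A double logarithm also appears in lower bounds for approximating convex curves by queries \cite{DDY16}.

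Several of our tools adapt known ideas. Probing a convex set from a net on a surrounding sphere is the method of Dudley \cite{Dud74} and Bronshtein and Ivanov \cite{BI75}. The union bound over many queries was removed for approximate differential privacy in \cite{DK22,GKM21,CLNSS23}. We need a version for CGP with varying tolerances, which we prove by recursive verification in the spirit of \cite{FRPU94,HMW03}, the privacy filter argument of \cite{FZ21}, and a soft form of the repeat-until-success method of \cite{LT19,PS22}. Our graph lemma generalizes the theorem of Linial and Saks \cite{LS85}, with a worse constant. Its proof uses Gilmer's entropy method for union-closed families \cite{Gil22}. The graph itself is analyzed through Macbeath regions \cite{Mac52}.

\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, and $\cB_r$ is the closed ball of radius $r$ about the origin. Let $\cK$ be the family of nonempty compact convex subsets of $\R^d$. The support function of $K\in\cK$ is $h_K(u)=\max_{p\in K}\ip pu$, and
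\[\dist_H(K,K')=\max_{\|u\|=1}|h_K(u)-h_{K'}(u)|.\]
We write $\dist(p,K)$ for the Euclidean distance from a point to a set. The maps $x\mapsto\CONV(x)$, $K\mapsto\dist(p,K)$, and $K\mapsto h_K(u)$ for $\|u\|=1$ are all $1$-Lipschitz.

\subsection{Geo-Privacy}

We handle both models together through a parameter $\nu\in\{1,2\}$. A mechanism has \emph{budget $b$} if it is $b$-GP (when $\nu=1$) or $b$-CGP (when $\nu=2$). In either case the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:kl}
D_1(M(x)\|M(x'))\le b\dist(x,x')^\nu .
\end{equation}
If a convex hull mechanism $M$ has budget $b$, then $x\mapsto M(\lambda x)/\lambda$ has budget $b\lambda^\nu$. So the budget can be normalized by changing the unit of length.

Let $Z_\sigma$ have density proportional to $e^{-|z/\sigma|^\nu}$. For a $1$-Lipschitz $g:U\to\R$, releasing $g(x)+Z_\sigma$ is the Laplace or Gaussian mechanism, and has budget $\sigma^{-\nu}$ \cite{LY23}. We call this a \emph{measurement of cost $\sigma^{-\nu}$}. In both cases $\Pr[|Z_\sigma|>t\sigma]\le e^{-t}$ for $t\ge1$. As usual, only the output of a mechanism is released, and its running time is not.

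\section{Answering Adaptive Queries}\label{sec:queries}

This section reduces the design of a private mechanism to that of a deterministic query algorithm, with no logarithmic loss.

\begin{definition}[Tolerant algorithm]
A \emph{tolerant algorithm} is a deterministic procedure that sees $x\in U$ only through adaptively chosen queries $(g_i,\tau_i)$, where $g_i:U\to\R$ is $1$-Lipschitz and $\tau_i>0$ is a tolerance. An answer $a_i$ is \emph{valid} for $x$ if $|a_i-g_i(x)|\le\tau_i$. The algorithm has \emph{cost $b$} if, for every sequence of answers, $\sum_i\tau_i^{-\nu}\le b$ and $\tau_{i+1}>\tau_i$ holds for at most one $i$.
\end{definition}

\subsection{Avoiding the Union Bound}

First fix one tolerance $\tau$, and a deterministic rule that chooses each $1$-Lipschitz query from the earlier answers. For $j\ge0$ put $t_j=\frac{j+1}{j+2}\tau$ and $\delta_j=4^{-j-3}$, and let
\[\sigma_0=\frac{\tau}{4\log(1/\delta_0)},\qquad \sigma_j=\frac{t_j-t_{j-1}}{2\log(2/\delta_j)}\quad(j\ge1).\]
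Algorithm \ref{alg:block} answers the next $2^j$ queries, using fresh noise for each measurement. Once the queries and answers are fixed, the function $F$ in it is $1$-Lipschitz.

\begin{algorithm}[ht]
\caption{$\mathrm{Block}(j)$}\label{alg:block}
\begin{algorithmic}[1]
\IF{$j=0$}
\STATE answer the next query $g$ by $g(x)+Z_{\sigma_0}$, rounded to the nearest multiple of $\tau/2$
\ELSE
\REPEAT
\STATE rewind the query rule to its state at the start of this call
\STATE call $\mathrm{Block}(j-1)$ twice, obtaining queries $g_i$ and answers $a_i$ for $i\le2^j$
\STATE $F(x)\gets\max_i|a_i-g_i(x)|$
\UNTIL{$F(x)+Z_{\sigma_j}\le(t_{j-1}+t_j)/2$}
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:block}
With probability at least $1-\delta_j$, all final answers of $\mathrm{Block}(j)$ have error at most $t_j$. The expected total cost of its measurements is $O(2^j\tau^{-\nu})$.
\end{lemma}
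\begin{proof}
For $j=0$, rounding contributes at most $\tau/4$, and so does the noise except with probability $\delta_0$.

Let $j\ge1$. The iterations of the loop are independent and identically distributed. By induction and the tail bound, an iteration is accepted with probability at least $1-2\delta_{j-1}-\delta_j/2\ge1-3\delta_{j-1}\ge1/2$. It is accepted with $F(x)>t_j$ with probability at most $\delta_j/2$. Dividing gives the first claim.

Let $T_j$ be the supremum of the expected cost over all inputs and query rules. Wald's identity gives $T_j\le(2T_{j-1}+\sigma_j^{-\nu})/(1-3\delta_{j-1})$. Since $\sigma_j^{-\nu}=O((j+1)^6\tau^{-\nu})$,
\[2^{-j}T_j\le\prod_{i\ge0}(1-3\delta_i)^{-1}\sum_{i\ge0}2^{-i}\sigma_i^{-\nu}=O(\tau^{-\nu}).\qedhere\]
\end{proof}

\begin{lemma}\label{lm:half}
For every tolerant algorithm of cost $b$, there is a mechanism with budget $O(b)$ and countable range that, with probability at least $1/2$, returns the output of an execution in which all answers are valid.
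\end{lemma}
\begin{proof}
Every tolerance satisfies $b\tau^\nu\ge1$. Say that a query has \emph{class $j$} if $4^j\le b\tau^\nu<4^{j+1}$. Whenever the next query has class $j$, call $\mathrm{Block}(j)$ with tolerance $(4^j/b)^{1/\nu}$. If the algorithm halts or changes class inside the block, fill the rest of the block with dummy queries $g=0$.

Let $m_j$ count the queries of class $j$ in the resulting execution. Then $\sum_jm_j4^{-j}\le4$. Each class occupies at most two runs of consecutive queries, so there are at most $m_j2^{-j}+2\le6\cdot2^j$ top-level calls of $\mathrm{Block}(j)$. Apply Lemma \ref{lm:block} to each call, conditionally on the past. The probability of an invalid answer is at most $\sum_j6\cdot2^j\delta_j<1/4$. The expected total cost is at most
\[\E\sum_j(m_j2^{-j}+2)\cdot O(b2^{-j})\le Cb\]
for an absolute constant $C$. We abort, with a fixed output, before any measurement that would raise the total cost above $4Cb$. By Markov's inequality this happens with probability at most $1/4$.

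For privacy, consider the record of all rounded answers and acceptance bits, including the discarded ones. It is almost surely finite, takes countably many values, and determines the output. Each prefix determines the next measurement. For $\nu=1$, multiplying the conditional likelihood ratios shows that the record is $4Cb$-GP. For $\nu=2$, let $R_t$ be the likelihood ratio of the first $t$ entries under $x$ and $x'$, and let $S_t\le4Cb$ be their cost. Under $x$,
\[R_t^{\alpha-1}\exp\big(-\alpha(\alpha-1)S_t\dist(x,x')^2\big)\]
is a nonnegative supermartingale starting at $1$. Fatou's lemma shows that the complete record is $4Cb$-CGP.
\end{proof}

\subsection{Boosting the Success Probability}

The next lemma is proved in Appendix \ref{app:boost}.

\begin{lemma}\label{lm:boost}
Let $M$ have budget $b$ and countable range. Let $\ell(x,y)\ge0$ be $1$-Lipschitz in $x$, with $\Pr[\ell(x,M(x))=0]\ge1/2$ for all $x$. Let $M'$ repeatedly draw $y$ from $M(x)$, accept it with probability $e^{-b\ell(x,y)^\nu}$, and return the first accepted draw. Then $M'$ has budget $O(b)$, makes at most two draws in expectation, and satisfies $\Pr[\ell(x,M'(x))>t]\le2e^{-bt^\nu}$ for all $t\ge0$.
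\end{lemma}

\begin{theorem}\label{th:sim}
Let $f:U\to V$ be a $1$-Lipschitz map of metric spaces, and let $\Gamma:U\to[0,\infty)$ be $\kappa$-Lipschitz. Suppose that a tolerant algorithm of cost $b$ returns a point within $\Gamma(x)$ of $f(x)$ whenever all answers are valid for $x$. Then there is a mechanism $M$ with budget $C_0b$, where $C_0\ge1$ is absolute, such that for all $x$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[\dist_V(M(x),f(x))\le\Gamma(x)+(1+\kappa)\big(\log(2/\beta)/b\big)^{1/\nu}.\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lm:half}, then Lemma \ref{lm:boost} with $\ell(x,y)=\max\{0,\dist_V(y,f(x))-\Gamma(x)\}/(1+\kappa)$.
\end{proof}

\section{Applications to Convex Hulls}

\subsection{Technical Lemmas}

The first lemma is the source of our lower bounds.

\begin{lemma}\label{lm:fano}
Let $N\ge16$ tuples have pairwise $\dist_\infty$ at most $s$, and let their hulls have pairwise $\dist_H$ at least $r$. If $bs^\nu\le\frac14\log N$, then every mechanism with budget $b$ has error at least $r/2$, with probability at least $1/2$, on one of these tuples.
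\end{lemma}
\begin{proof}
Otherwise, choosing the hull nearest to the output identifies a uniformly random input with probability above $1/2$. By \eqref{eq:kl} and convexity, the mutual information of input and output is at most $bs^\nu$. Fano's inequality then bounds this probability by $(bs^\nu+\log2)/\log N\le1/2$.
\end{proof}

The second lemma drives the search in Section \ref{sec:instance}. In a directed graph, let $N^+[v]$ consist of $v$ and its out-neighbors, and $N^-[v]$ of $v$ and its in-neighbors. A vertex set, possibly empty, is \emph{independent} if no arc joins two of its members.

\begin{lemma}[Central vertex]\label{lm:central}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $I$ be a uniformly random independent set of a finite nonempty directed acyclic graph. Then some vertex $v$ satisfies
\[\Pr[I\cap N^+[v]\ne\emptyset]\ge c_0\qquad\text{and}\qquad\Pr[I\cap N^-[v]\ne\emptyset]\ge c_0.\]
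\end{lemma}

For a transitive graph, this says that every poset has an element contained in a fraction between $c_0$ and $1-c_0$ of its ideals, which is the theorem of \cite{LS85}. Our graphs need not be transitive. The proof is in Appendix \ref{app:central}.

\subsection{The Worst Case}

Put $\zeta=\frac{d-1}{d-1+2\nu}$, so that $(1-\zeta)\frac{d-1}2=\zeta\nu$, and define
\[\Phi(n,\omega,\beta)=\min\Big\{\omega^\zeta b^{-\frac2{d-1+2\nu}},\ (n/b)^{1/\nu}\Big\}+\big(\log(1/\beta)/b\big)^{1/\nu}.\]

\paragraph{Probing from a sphere.}
The mechanism of \cite{LY23} selects an input point near each of several probes on a surrounding circle. Algorithm \ref{alg:probe} instead measures the distance from each probe to the hull, and carves away the corresponding ball. The error caused by the gaps between probes is then quadratic in their spacing.

\begin{algorithm}[ht]
\caption{Hull by Probing (a tolerant algorithm)}\label{alg:probe}
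\begin{algorithmic}[1]
\STATE query the $d$ coordinates of $x_1$ with tolerance $1$, obtaining a point $o$
\STATE query $\max_i\|x_i-o\|$ with tolerance $1$, obtaining $a$
\STATE $R\gets\max\{1,a+1\}$, \ $\tau\gets R^\zeta$
\IF{$\tau>n^{1/\nu}$}
\STATE query all $dn$ coordinates with tolerance $n^{1/\nu}$, and \textbf{return} the hull of the resulting points
\ENDIF
\STATE $Q\gets$ a $\sqrt{R\tau}$-net, of size $O((R/\tau)^{(d-1)/2})$, of the sphere of radius $4R$ about $o$
\STATE for each $q\in Q$, query $\dist(q,\CONV(x))$ with tolerance $\tau$, obtaining $a_q$
\STATE $Y\gets\{y\in(\tau/\sqrt d)\mathbb Z^d:\ \|y-o\|\le2R,\ \ \|y-q\|\ge a_q-2\tau\text{ for all }q\in Q\}$
\RETURN $\CONV(Y)$, or $\{o\}$ if $Y$ is empty
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:probe}
Algorithm \ref{alg:probe} has cost $O(1)$. With valid answers, its error is $O(\min\{(1+\omega(x))^\zeta,n^{1/\nu}\})$.
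\end{lemma}
\begin{proof}
The tolerance increases at most once. Lines 1, 2 and 5 cost at most $2d+1$. Line 8 costs $O(1)$, because $(R/\tau)^{(d-1)/2}=\tau^\nu$.

Let the answers be valid and put $K=\CONV(x)$. Then $K\subseteq o+\cB_R$ and $1\le\tau\le R\le\omega(x)+\sqrt d+2$. The error in line 5 is at most $\sqrt d\,n^{1/\nu}$. It remains to show that the error in line 10 is at most $4\tau$.

Every point of $K$ has a grid point $y$ within distance $\tau$. This $y$ belongs to $Y$, since $\|y-q\|\ge\dist(q,K)-\tau\ge a_q-2\tau$ for all $q$.

Conversely, let $y\in Y$ have $t=\dist(y,K)>0$. Let $z$ be its nearest point in $K$, and put $u=(y-z)/t$. The ray from $y$ in direction $u$ meets the sphere at distance at least $2R$ from $y$. Take $q\in Q$ within $\sqrt{R\tau}\le R$ of that point. Then $l=\ip{q-y}u\ge R$, and $\|q-y\|\le\sqrt{l^2+R\tau}\le l+\tau/2$. As $K$ lies in the halfspace $\{p:\ip{p-z}u\le0\}$,
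\[l+t\le\dist(q,K)\le a_q+\tau\le\|q-y\|+3\tau\le l+4\tau.\]
So $Y$, and hence $\CONV(Y)$, is contained in $K+\cB_{4\tau}$.
\end{proof}

\begin{theorem}\label{th:upper}
There is a mechanism with budget $b$ that, for every $n$-tuple $x$ and every $0<\beta\le1/4$, has error $O(\Phi(n,\omega(x),\beta))$ with probability at least $1-\beta$. With exact real arithmetic and sampling, its expected running time is polynomial in $n$.
\end{theorem}
\begin{proof}
The diameter is $2$-Lipschitz, so the bound of Lemma \ref{lm:probe} is an $O(1)$-Lipschitz function of $x$. Theorem \ref{th:sim} gives the error bound for a constant budget, and a change of unit gives it for every $b$.

All tolerances are at most $n^{1/\nu}$. Each measurement in Lemma \ref{lm:half} thus costs $\Omega(1/n)$, and a run makes $O(n)$ of them. Line 9 examines $O((R/\tau)^d)=O(n^{2d/(d-1)})$ grid points. Lemma \ref{lm:boost} needs at most two runs in expectation. Each is followed by the computation of a Hausdorff distance between polytopes in fixed dimension.
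\end{proof}

\paragraph{The lower bound.}
We use points on a sphere, each of which can be pushed inwards on its own.

\begin{theorem}\label{th:lower}
Let $n\ge1$, $\omega\ge0$ and $0<\beta\le1/4$. Every mechanism with budget $b$ has error $\Omega(\Phi(n,\omega,\beta))$, with probability greater than $\beta$, on some $n$-tuple of diameter at most $\omega$.
\end{theorem}
\begin{proof}
Normalize $b=1$. It suffices to prove the bound for each summand of $\Phi$.

Let $t^\nu=\frac15\log(1/\beta)$, and take two tuples at distance $t$, each consisting of $n$ copies of one point. Suppose that the error is below $t/2$ with probability at least $1-\beta$ on both. Then some event has probability at least $1-\beta$ under one input and at most $\beta$ under the other. This forces $D_1\ge(1-2\beta)\log\frac{1-\beta}\beta\ge\frac14\log(1/\beta)$, contradicting \eqref{eq:kl}.

Now let $\mu=\min\{\omega^\zeta,n^{1/\nu}\}$. Choose $c=c(d)\in(0,1]$ so that, for all $0<s\le1$, there are at least $cs^{-(d-1)}$ unit vectors at mutual distance at least $2s$. We may assume $c\mu^\nu\ge4$, since otherwise $\mu=O(1)$ and the previous bound suffices. In particular $\omega\ge1$. Put
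\[R=\omega/2,\qquad r=c\mu/8\le\omega^\zeta/8,\qquad m=\lceil c\mu^\nu\rceil\le n.\]
Since $c(\omega/r)^{(d-1)/2}\ge c\omega^{\zeta\nu}\ge c\mu^\nu$, there are unit vectors $u_1,\dots,u_m$ at mutual distance at least $2\sqrt{r/\omega}$. Equivalently, $R\ip{u_i}{u_j}\le R-r$ for $i\ne j$.

For $S\subseteq[m]$, let $x^S_i=Ru_i$ if $i\in S$, let $x^S_i=(R-r)u_i$ if $i\in[m]\setminus S$, and let $x^S_i=0$ if $i>m$. These tuples have diameter at most $\omega$ and pairwise distance $r$. The support function of $\CONV(x^S)$ at $u_i$ is $R$ if $i\in S$ and $R-r$ otherwise. So the hulls are at least $r$ apart. Finally $r^\nu\le m/8\le\frac14\log2^m$ and $2^m\ge16$, and Lemma \ref{lm:fano} applies.
\end{proof}

\subsection{Instance Optimality}\label{sec:instance}

Fix the following constants, which depend only on $d$:
\[A=7(d+1),\qquad A'=1+dA^d,\qquad\theta=\frac1{6AA'},\qquad\eta=\frac{\theta}{2AA'},\qquad\Lambda=\frac6\eta.\]

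\begin{definition}[Local entropy and critical radius]
For $K\in\cK$ and $r>0$, let $H(K,r)$ be the logarithm of the largest number of sets in $\cK$ that are within $\Lambda r$ of $K$ and at pairwise distance at least $r$. The \emph{critical radius} of $K$ is
\[\gamma_b(K)=\sup\{r>0:\ H(K,r)\ge br^\nu\}.\]
\end{definition}

\begin{lemma}\label{lm:entropy}
Let $\gamma=\gamma_b(K)$.
\begin{enumerate}
\item[(1)] $H(K,r)$ is finite, at least $\log16$, and nonincreasing in $r$. Hence $b^{-1/\nu}\le\gamma<\infty$.
\item[(2)] $H(K,r)\ge b\gamma^\nu$ for $r<\gamma$, and $H(K,r)\le b\gamma^\nu$ for $r>\gamma$.
\item[(3)] $\gamma_{b/t}(K)\le t^{1/\nu}\gamma$ for $t\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Finiteness follows from the Blaschke selection theorem, and $16$ translates of $K$ give the lower bound. For $0<\lambda<1$, the map $K'\mapsto(1-\lambda)K+\lambda K'$ fixes $K$ and multiplies all Hausdorff distances by exactly $\lambda$. So $H(K,\lambda r)\ge H(K,r)$. For (2), use monotonicity and let a second radius tend to $\gamma$. For (3), if $r>t^{1/\nu}\gamma$, then $H(K,r)\le b\gamma^\nu<(b/t)r^\nu$.
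\end{proof}

\paragraph{Shrinking a family of candidates.}
The next lemma is the core of the paper. It charges the queries of one refinement step to a packing.

\begin{lemma}\label{lm:refine}
Let $\cV\subseteq\cK$ be a nonempty family of diameter at most $r$, where $r>0$. There are an integer $N$ and a deterministic procedure that asks between $1$ and $c_0^{-1}\log N$ queries $K\mapsto\dist(p,K)$, each with tolerance $\theta r$, such that:
\begin{enumerate}
\item[(1)] there are $N$ sets in $\cK$ at pairwise distance at least $\eta r/2$, each within $2r$ of every member of $\cV$;
\item[(2)] whatever the answers, any two members of $\cV$ for which they are all valid are within $(1-\eta)r$ of each other.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale so that $r=1$. Throughout, $u$ ranges over unit vectors. Let $L$ be the closed convex hull of the union of $\cV$, and let $\partial L$ be its boundary in $\R^d$. Since $h_L=\sup_{K\in\cV}h_K$, every $K\in\cV$ satisfies $K\subseteq L\subseteq K+\cB_1$. For $p\in L$ and $K\in\cV$ define
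\[s_p(u)=h_L(u)-\ip pu+\eta\ \ge\ \eta,\qquad G_K(p)=1+\eta-\dist(p,K)\ \in\ [\eta,1+\eta].\]
A point $p\in\partial L$ is not interior to $K$, so $\dist(p,K)=\max_u(\ip pu-h_K(u))$. Therefore
\[G_K(p)=\min_u\big(s_p(u)+[1+h_K(u)-h_L(u)]\big).\]
The term in square brackets is nonnegative. Hence, for $p,q\in\partial L$ and $t\ge1$,
\begin{equation}\label{eq:dom}
s_q\le t\,s_p\text{ pointwise}\quad\Longrightarrow\quad G_K(q)\le t\,G_K(p).
\end{equation}

\emph{Step 1: a directed acyclic graph.}
Call $p,q\in\partial L$ \emph{twins} if $s_p\le A's_q$ and $s_q\le A's_p$. Points within distance $\eta$ are twins, so there is a finite maximal set $P\subseteq\partial L$ in which no two distinct points are twins. Every point of $\partial L$ has a twin in $P$, possibly itself. For distinct $p,q\in P$, draw an arc $q\to p$ if $s_q\le As_p$.

To see that there is no cycle, consider the symmetric convex body
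\[E_p=\{z:\ |\ip zu|\le s_p(u)\text{ for all }u\}.\]
This is the Macbeath region of $L+\cB_\eta$ at $p$, moved to the origin. We claim that its volume strictly increases along arcs. Suppose instead that $q\to p$ and $\vol E_q\ge\vol E_p$. With $F=AE_p$, we have $E_q\subseteq F$ and $\vol E_q\ge A^{-d}\vol F$. Fix $u$, and let $w$ be the $(d-1)$-volume of $F\cap u^\perp$. By Brunn's theorem this central section is the largest of those parallel to it, so $\vol E_q\le2s_q(u)w$. Also, $F$ contains two cones of height $h_F(u)$ over this section, so $\vol F\ge2h_F(u)w/d$. It follows that $h_F(u)\le dA^ds_q(u)$.

Moreover $q-p\in F$, because $|\ip{q-p}u|=|s_p(u)-s_q(u)|\le As_p(u)$ for all $u$. Thus
\[s_p(u)=s_q(u)+\ip{q-p}u\le s_q(u)+h_F(u)\le A's_q(u).\]
As $A\le A'$, the points $p$ and $q$ are twins, a contradiction. So the graph is acyclic. Let $N$ be the number of its independent sets.

\emph{Step 2: the packing.}
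For an independent set $I$, let $L_I$ be the convex hull of $L$ and the balls $q+\cB_\eta$, $q\in I$. It is within $1+\eta\le2$ of every member of $\cV$. Let $I\ne J$ be independent, and suppose that $\dist_H(L_I,L_J)\le\eta/2$. Let $p$ be the first vertex of $I\triangle J$ in a topological order, say $p\in J\setminus I$. Let $u_0$ be an outer unit normal of $L$ at $p$. Since $p+\eta u_0\in L_J$, some $z\in L_I$ lies within $\eta/2$ of this point.

By Carath\'eodory's theorem, $z$ is a convex combination $\sum_{i=0}^d\lambda_i(q_i+y_i)$. Each term is either a \emph{ball term}, with $q_i\in I$ and $\|y_i\|\le\eta$, or has $q_i\in L$ and $y_i=0$. Since $\ip z{u_0}\ge h_L(u_0)+\eta/2$, the ball terms have total weight at least $1/2$. Fix a ball term $j$ with $\lambda_j\ge\frac1{2(d+1)}$.

The point $\bar q=\sum_i\lambda_iq_i\in L$ is within $\eta$ of $z$, hence within $5\eta/2$ of $p$. The function $q\mapsto s_q(u)$ is affine and positive on $L$, so
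\[\lambda_js_{q_j}\le s_{\bar q}\le s_p+\tfrac52\eta\le\tfrac72s_p.\]
Thus $s_{q_j}\le As_p$. As $q_j\in I$ and $p\notin I$, there is an arc $q_j\to p$. So $q_j$ precedes $p$, and the choice of $p$ gives $q_j\in J$. This contradicts the independence of $J$, and proves (1).

\emph{Step 3: the search.}
Start with $W=P$. While $W\neq\emptyset$, let $v$ be the vertex given by Lemma \ref{lm:central} for the subgraph induced on $W$. Query $\dist(v,K)$ with tolerance $\theta$, which yields an estimate of $G_K(v)$.
\begin{itemize}
\item If the estimate is at least $2\theta$, label the points of $N^+[v]\cap W$ \emph{high} and delete them from $W$.
\item Otherwise, label the points of $N^-[v]\cap W$ \emph{low} and delete them from $W$.
\end{itemize}
The independent sets that survive are those that avoid the deleted points. In either case, their number is multiplied by at most $1-c_0$. It starts at $N$ and never falls below $1$, so there are at most $c_0^{-1}\log N$ queries.

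\emph{Step 4: the labels shrink the family.}
Give each $p\in\partial L$ the label of one of its twins in $P$. Let all answers be valid for $K\in\cV$. A queried vertex has $G_K(v)\ge\theta$ in the first case above, and $G_K(v)\le3\theta$ in the second. Applying \eqref{eq:dom} twice gives
\[G_K(p)\ge\frac\theta{AA'}=2\eta\quad\text{for high }p,\qquad G_K(p)\le3AA'\theta=\frac12\quad\text{for low }p.\]
Either label confines $G_K(p)$ to an interval of length at most $1-\eta$. So if the answers are also valid for $K'\in\cV$, then
\begin{equation}\label{eq:agree}
|\dist(p,K)-\dist(p,K')|\le1-\eta\qquad\text{for all }p\in\partial L.
\end{equation}
Let $y\in K'$ have $t=\dist(y,K)>0$, and let $u$ point from its nearest point in $K$ towards $y$. Since $y\in L$, there is $l\ge0$ with $p=y+lu\in\partial L$. Then $\dist(p,K)=t+l$ and $\dist(p,K')\le l$, so \eqref{eq:agree} gives $t\le1-\eta$. Exchanging $K$ and $K'$ proves (2).
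\end{proof}

\paragraph{Releasing the hull.}
Algorithm \ref{alg:refine} repeats this step until its allowance is spent. It never has to compute the critical radius.

\begin{algorithm}[ht]
\caption{Hull by Refinement (a tolerant algorithm of cost $b$, with input $K_0\in\cK$)}\label{alg:refine}
\begin{algorithmic}[1]
\STATE query $h_{K_0}$ in the $2d$ signed coordinate directions, with tolerance $\tau_0=(4d/b)^{1/\nu}$
\STATE $\cV\gets$ the sets in $\cK$ for which these answers are valid
\STATE $r\gets\tau_0+\text{the diameter of }\cV$ (taken to be $0$ if $\cV$ is empty)
\WHILE{$\cV\ne\emptyset$}
\STATE run the procedure of Lemma \ref{lm:refine} for $(\cV,r)$; if a query would raise the total cost above $b$, do not ask it, and \textbf{return} a member of $\cV$
\STATE $\cV\gets$ the members of $\cV$ for which the new answers are valid, \ $r\gets(1-\eta)r$
\ENDWHILE
\RETURN $\{0\}$
\end{algorithmic}
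\end{algorithm}

\begin{theorem}\label{th:instance}
There is a mechanism $M^*$ with budget $b$ such that, for every tuple $x$, every $K\in\cK$ and every $0<\beta\le1/4$, with probability at least $1-\beta$ its error on $x$ is at most
\[\dist_H(\CONV(x),K)+O\Big(\gamma_b(K)+\big(\log(1/\beta)/b\big)^{1/\nu}\Big).\]
In particular, its expected error is $O(\gamma_b(\CONV(x)))$. The privacy guarantee holds even with $\dist_\infty(x,x')$ replaced by the smaller quantity $\dist_H(\CONV(x),\CONV(x'))$.
\end{theorem}
\begin{proof}
Consider Algorithm \ref{alg:refine}. The sets in line 2 lie in a common box, so $r$ is finite. The tolerances do not increase after the first query of the loop, and the cost is at most $b$ by construction. Line 1 costs $b/2$.

Suppose that all answers are valid for $K_0$. By Lemma \ref{lm:refine}(2), at the start of each round $\cV$ contains $K_0$ and has diameter at most $r$. Fix $K\in\cK$ and put
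\[\gamma=\gamma_b(K),\qquad C=\frac2{c_0\eta\theta},\qquad R=\dist_H(K_0,K)+C\gamma.\]
In a round with $r\ge R$, the $N$ sets of Lemma \ref{lm:refine}(1) lie within $3r=\Lambda\cdot\eta r/2$ of $K$. Since $\eta r/2>\gamma$, Lemma \ref{lm:entropy}(2) gives $\log N\le H(K,\eta r/2)\le b\gamma^\nu$. All such rounds together therefore need cost at most
\[\frac{b\gamma^\nu}{c_0(\theta R)^\nu}\sum_{i\ge0}(1-\eta)^{i\nu}\le\frac b{c_0\eta(\theta C)^\nu}\le\frac b2.\]
So they are all completed, and the algorithm returns in a round with $r<R$. Its error is at most
\[\Gamma(K_0)=\inf_{K\in\cK}\big(\dist_H(K_0,K)+C\gamma_b(K)\big),\]
which is a $1$-Lipschitz function of $K_0$.

Now run the algorithm with $b/C_0$ in place of $b$, and apply Theorem \ref{th:sim} to the identity map of $(\cK,\dist_H)$. By Lemma \ref{lm:entropy}(3), the critical radii grow by at most a constant factor. Let $M^*$ apply the resulting mechanism to $\CONV(x)$. The bound on the expectation follows by integrating the tail and using $\gamma_b\ge b^{-1/\nu}$.
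\end{proof}

\paragraph{The lower bound.}
The critical radius is a barrier near every hull.

\begin{theorem}\label{th:instlower}
Let $x$ be any tuple, let $K=\CONV(x)$, and let $0<t\le\gamma_b(K)$. One can append finitely many points of $K$ to $x$ so that the resulting tuple $\bar x$ has the following property. Every mechanism with budget $b$ has error at least $t/(64\Lambda)$, with probability at least $1/2$, on some $x'$ with $\dist_\infty(x',\bar x)\le t$.
\end{theorem}
\begin{proof}
Put $r=t/(16\Lambda)$. By Lemma \ref{lm:entropy}, there are $N\ge\max\{16,e^{bt^\nu}\}$ convex sets within $\Lambda r$ of $K$ and at least $r$ apart. Approximate each within $r/4$ by a polytope. This gives polytopes $K_1,\dots,K_N$ within $2\Lambda r$ of $K$ and at least $r/2$ apart.

To form $\bar x$, append, for each $i$ and each vertex $v$ of $K_i$, a copy of the point of $K$ nearest to $v$. To form $x^i$ from $\bar x$, move each point appended for $K_i$ to its vertex $v$, and move every other point to its nearest point in $K_i$. Then $\CONV(x^i)=K_i$ and $\dist_\infty(x^i,\bar x)\le2\Lambda r=t/8$. Apply Lemma \ref{lm:fano} with $s=t/4$ and separation $r/2$.
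\end{proof}

Together, the two theorems give a guarantee that does not mention entropy.

\begin{corollary}
There is $c=c(d)>0$ such that the following holds for every polytope $K$ and every $t>0$. Suppose that some mechanism with budget $b$ has error at most $ct$, with probability at least $3/4$, on every tuple whose hull is within $t$ of $K$. Then $M^*$ has error $O(t)$, with probability at least $3/4$, on each of these tuples.
\end{corollary}
\begin{proof}
With $c=1/(65\Lambda)$, Theorem \ref{th:instlower} forces $t>\gamma_b(K)\ge b^{-1/\nu}$. Apply Theorem \ref{th:instance}.
\end{proof}

\paragraph{Polygons.}
The critical radius can be far below the worst-case bound. Appendix \ref{app:polygon} estimates the local entropy of a polygon and derives the following.

\begin{corollary}\label{cor:polygon}
Let $d=2$, and let $K=\CONV(x)$ have $k$ vertices and diameter $\omega$. Then $\gamma_b(K)$, and hence the expected error of $M^*$ on $x$, is
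\[O\Big(\big(k\log\log(16+\omega b^{1/\nu})/b\big)^{1/\nu}\Big).\]
When $K$ is a segment, this bound on $\gamma_b(K)$ is tight.
\end{corollary}

\textbf{Remark 1:} By Bronshtein's theorem \cite{Bro76}, an $r$-separated family of convex subsets of $\cB_R$, with $r\le R$, has at most $\exp(O((R/r)^{(d-1)/2}))$ members. Hence $\gamma_1(K)=O(1+\omega^\zeta)$ for every $K$ of diameter $\omega$. So $M^*$ also has the optimal dependence on the diameter.

\textbf{Remark 2:} The optimality in this subsection is with respect to the hull, with the number of input points unrestricted. The appended points in Theorem \ref{th:instlower} are needed. For example, a segment presented as a $2$-tuple can be released with error $O(b^{-1/\nu})$.

\section{Concluding Remarks}

In every fixed dimension, the error of the convex hull problem under GP and CGP is now known up to constants, both in the worst case and near each hull. Our constants are large and we have made no attempt to tune them, so the bounds do not by themselves imply a gain at the input sizes tested in \cite{LY23}. Two questions seem natural. The first is whether Theorem \ref{th:instance} can be achieved in polynomial time. The second is how the optimal error depends on $d$ when the dimension is allowed to grow.

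\appendix

\section{Proof for Boosting (Lemma \ref{lm:boost})}\label{app:boost}

Fix $x,x'$. Put $w(y)=\Pr[M(x)=y]\,e^{-b\ell(x,y)^\nu}$ and $W=\sum_yw(y)$, and define $w'$ and $W'$ in the same way from $x'$. Then $W,W'\in[1/2,1]$, and $M'(x)$ has distribution $w/W$. This gives the tail bound and the expected number of draws. Since $M$ has a finite budget, $w$ and $w'$ have the same support.

For $\nu=1$, both $w/w'$ and $W'/W$ are at most $e^{2b\dist(x,x')}$. So $M'$ is $4b$-GP.

For $\nu=2$, put $s=\sqrt b\dist(x,x')$, which we may assume is positive. For real $\lambda,a,a'$,
\[\lambda(\lambda+1)(a-a')^2-\lambda a'^2+(\lambda+1)a^2=\big((\lambda+1)a-\lambda a'\big)^2\ge0.\]
Use this with $a=\ell(x,y)$ and $a'=\ell(x',y)$, together with the CGP guarantee of $M$ at order $1+\lambda$. For $\lambda\ge0$ we obtain
\begin{equation}\label{eq:tilt}
\sum_yw(y)^{1+\lambda}w'(y)^{-\lambda}\le e^{2\lambda(\lambda+1)s^2}.
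\end{equation}
Exchanging $x$ and $x'$ shows that \eqref{eq:tilt} also holds for $\lambda\le-1$. Write $D_\alpha$ for $D_\alpha(M'(x)\|M'(x'))$. We must show that $D_\alpha=O(\alpha s^2)$.

Suppose that $s\ge1$. For $\alpha\ge2$, \eqref{eq:tilt} gives $D_\alpha\le2\alpha s^2+\frac\alpha{\alpha-1}\log2\le3\alpha s^2$. For $1<\alpha<2$, monotonicity gives $D_\alpha\le D_2\le6s^2$.

Suppose that $s<1$. Let $X=\log(w(Y)/w'(Y))$, where $Y$ has distribution $w/W$. By \eqref{eq:tilt}, $\E e^{\lambda X}\le2e^{4\lambda^2s^2}$ for $|\lambda|\ge1$. For $|\lambda|<1$, we have $\E e^{\lambda X}\le\E e^X+\E e^{-X}\le4e^4$. A Chernoff bound now gives
\[\Pr[|X|>t]\le8e^4e^{-t^2/(16s^2)}\qquad\text{for all }t\ge0.\]
So $X$ is subgaussian with parameter $O(s)$. By the standard centering and moment generating function estimates for such variables \cite[Sections 2.5--2.6]{Ver18}, the variable $X_0=X-\E X$ satisfies $\log\E e^{\lambda X_0}\le C\lambda^2s^2$ for all real $\lambda$, with $C$ absolute. Finally $W'/W=\E e^{-X}$, so for $\lambda>0$,
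\[\lambda D_{1+\lambda}=\log\E e^{\lambda X}+\lambda\log\E e^{-X}=\log\E e^{\lambda X_0}+\lambda\log\E e^{-X_0}\le C\lambda(\lambda+1)s^2.\]
This completes the proof.\qed

\section{Proof for the Central Vertex (Lemma \ref{lm:central})}\label{app:central}

Write $\Ent$ for Shannon entropy and $\phi$ for the binary entropy function. By concavity, $\phi(\lambda t)\ge\lambda\phi(t)$ for $\lambda,t\in[0,1]$. Since $\phi(3t)/\phi(t)\to3$ as $t\to0$, we can fix $\delta\in(0,0.01]$ such that $\phi(3t)\ge2.7\,\phi(t)$ for $0\le t\le\delta$. Put $c_0=\delta^2$.

Suppose that no vertex has the stated property. Then the vertices split into two parts, with $\Pr[I\cap N^-[v]\ne\emptyset]<c_0$ on the first and $\Pr[I\cap N^+[v]\ne\emptyset]<c_0$ on the second. By subadditivity, the restriction of $I$ to one of the parts carries at least half of its entropy. After reversing all arcs if necessary, we have a vertex set $S$ with
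\[\Pr[I\cap N^-[v]\ne\emptyset]<c_0\quad\text{for all }v\in S,\qquad\Ent(I\cap S)\ge\tfrac12\Ent(I)>0.\]
Let $X^1,X^2,X^3$ be i.i.d.\ copies of $I\cap S$. Let $J$ consist of the vertices of $X^1\cup X^2\cup X^3$ that have no in-neighbor in this union. Then $J$ is an independent set. We show that $\Ent(J)>\Ent(I)$, which is impossible because $I$ is uniform.

Fix a topological order and a vertex $v\in S$. Condition on the restrictions $X^1_{<v},X^2_{<v},X^3_{<v}$ to the earlier vertices. These determine $J_{<v}$. Let $p_i=\Pr[v\in X^i\mid X^i_{<v}]$. Say that copy $i$ \emph{blocks} if it contains an in-neighbor of $v$; in that case $p_i=0$. Say that it is \emph{quiet} if it does not block and $p_i\le\delta$. Both $\E p_i$ and the probability of blocking are below $\delta^2$. So each copy is quiet with probability at least $1-\delta-\delta^2\ge0.98$.

The conditional entropy $\Psi$ of the event $v\in J$ equals $\phi(\prod_i(1-p_i))$ if no copy blocks, and $0$ otherwise. We claim that
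\begin{equation}\label{eq:gilmer}
\Psi\ge0.88\sum_{i=1}^3\phi(p_i)\,\mathbf 1[\text{both copies other than $i$ are quiet}].
\end{equation}
There are three cases.
\begin{itemize}
\item All copies are quiet. Let $t=(p_1+p_2+p_3)/3\le\delta$. Then $0.98\cdot3t\le1-\prod_i(1-p_i)\le3t$. Hence $\Psi\ge0.98\,\phi(3t)\ge0.98\cdot2.7\,\phi(t)\ge0.88\sum_i\phi(p_i)$, where the last step is Jensen's inequality.
\item Exactly one copy $i$ is not quiet. The sum in \eqref{eq:gilmer} is then $\phi(p_i)$, which is $0$ if $i$ blocks. Otherwise let $\lambda=\prod_{j\ne i}(1-p_j)\ge0.98$. Then $\Psi=\phi(\lambda(1-p_i))\ge\lambda\phi(p_i)$.
\item At least two copies are not quiet. The sum is then $0$.
\end{itemize}
Taking expectations in \eqref{eq:gilmer} and using the independence of the copies,
\[\E\Psi\ge0.88\cdot3\cdot0.98^2\,\E\phi(p_1)\ge2.5\,\E\phi(p_1).\]
Now sum over $v\in S$. By the chain rule, the terms $\E\phi(p_1)$ add up to $\Ent(I\cap S)$. The terms $\E\Psi$ add up to at most $\Ent(J)$, because conditioning on more than $J_{<v}$ can only lower entropy. So $\Ent(J)\ge2.5\Ent(I\cap S)>\Ent(I)$.\qed

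\section{Proof for Polygons (Corollary \ref{cor:polygon})}\label{app:polygon}

We show that $H(K,r)=O(k\log\log(16+\omega/r))$. The upper bound then follows from Lemma \ref{lm:entropy}(2) with $r=b^{-1/\nu}/2$, and from Theorem \ref{th:instance}.

Cut the normal cones of the vertices of $K$ along the coordinate axes. This gives at most $k+4$ cones, each of angle at most $\pi/2$. Take one of them, bounded by unit vectors $u_0,u_1$ and belonging to the vertex $v$. For $K'\in\cK$ within $\Lambda r$ of $K$, let
\[\psi(t)=(h_{K'}-h_K)\big((1-t)u_0+tu_1\big),\qquad0\le t\le1.\]
On this cone $h_{K'}-h_K=h_{K'-v}$. So $\psi$ is convex, is bounded by $\Lambda r$ in absolute value, and is $2(\omega+\Lambda r)$-Lipschitz. Hence, almost everywhere,
\[|\psi'(t)|\le\min\Big\{2(\omega+\Lambda r),\ \frac{2\Lambda r}{\min\{t,1-t\}}\Big\}.\]
The right side has integral $O(r\log(2+\omega/r))$. So there is a set $T\subset[0,1]$ of $O(\log(2+\omega/r))$ points, containing $0$ and $1$ and not depending on $K'$, such that $\psi$ varies by at most $r/10$ between consecutive points.

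Round the values of $\psi$ on $T$ down to multiples of $r/10$. There are $O(1)$ possible values, and by convexity each sublevel set of the rounded sequence is an interval of $T$. So there are $|T|^{O(1)}$ possible sequences per cone, and $|T|^{O(k)}$ in total. Suppose that two sets give the same sequences in all cones. Then their functions $\psi$ differ by at most $3r/10$. Since $\|(1-t)u_0+tu_1\|\ge1/\sqrt2$, the sets are at distance at most $3\sqrt2\,r/10<r$. This proves the bound on $H(K,r)$.

For tightness, normalize $b=1$. As $\gamma_1(K)\ge1$, we may assume that $\omega$ is large. Let $K=[0,\omega]\times\{0\}$. For integers $0\le j\le\log_2(\omega/4r)$, let $K_j$ be the triangle with base $K$ and apex $(2^j\cdot4r,\,4r)$. It is within $4r$ of $K$, and lies on or below the line through the origin with slope $2^{-j}$. For $i<j$, the apex of $K_i$ is at least $2r$ above that line vertically, so $\dist_H(K_i,K_j)\ge\sqrt2\,r$. Thus $H(K,r)\ge\log\log_2(\omega/4r)$. For large $\omega$, this is at least $r^\nu$ when $r^\nu=\frac12\log\log\omega$. So $\gamma_1(K)=\Omega((\log\log\omega)^{1/\nu})$.\qed

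\end{document}
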